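\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\boldsymbol{\mathcal{A}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{Switching to Silence:\\ Optimal Learning with Finitely Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a strongly connected network observe private signals and try to identify a state from a finite set. Under the switching rule of Shahrampour, Rahimian and Jadbabaie, they learn at the average of their Kullback--Leibler divergences, and they end up communicating in every round. We give a switching rule under which the expected total number of messages is finite and the rate is the sum of the divergences. Moreover, the ratio of each agent's error probability to the smallest one possible with unlimited communication tends to one. We then determine the whole trade-off between learning and silence. Suppose that the probability of any message after time $t$ must decay with exponent $\gamma$. For every $\gamma$ and every agent, we find the best error exponent over all protocols, and the best learning rate over all protocols whose beliefs are not overconfident. One rule attains all these optima at once. The constraint does not affect the error probability asymptotically below a first critical value of $\gamma$. Above a second one, each agent must separate certain states on her own, and learning may become impossible.
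\end{abstract}

\section{Introduction}\label{sec:intro}

In sensor networks and in social networks, the evidence about an unknown state is spread over many agents. Often no agent can identify the state alone, so some communication is unavoidable. Since messages are costly, one would like to know how soon the agents can stop sending them, and how much accuracy they lose by doing so.

Most learning rules descend from that of Jadbabaie et al.~\cite{JMST} and communicate in every round. Log-linear rules reject a false state at a weighted average of the agents' Kullback--Leibler (KL) divergences \cite{SRJ16,NOU,LJS}. The min-rule of Mitra, Richards and Sundaram achieves the largest of these divergences \cite{MRS}. Suitably weighted log-linear rules achieve their sum, together with the centralized error exponent \cite{BKMS,HW}. Huang and Wang \cite{HW} bound the remaining loss in error probability by a constant factor in binary problems. Carpentiero et al.~\cite{CSMS} evaluate the smallest error probability that any protocol can have on a given graph.

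A second line of work tries to save messages. In the rule of Shahrampour, Rahimian and Jadbabaie \cite{SRJ15}, an agent contacts her neighbors when her latest signal barely moves her belief. Their main theorem gives almost sure learning at the average of the divergences. Once beliefs have converged, however, no signal moves them, and communication becomes permanent. Time-triggered and event-triggered min-rules \cite{MRS19,MRBS} make messages sparse without ending them, and the rates proved for them are at most the largest single divergence. The closest work is that of Sundaram and Mitra \cite{SM}, whose agents learn the state and stop transmitting after an almost surely finite time. That guarantee is qualitative, and the authors ask how short the time to learn can be made. They also note, as do Scala et al.~\cite{SCMS}, that the decay rate of beliefs can be inflated at will. We therefore study error probabilities as well as beliefs, and we compare belief rates only under a condition that forbids overconfidence.

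We prove two theorems. Theorem~\ref{thm:rule} analyzes a switching rule with a threshold $\gamma\ge0$. At $\gamma=0$ it multiplies the rate of \cite{SRJ15} by the number of agents, and it attains the benchmark of \cite{CSMS} up to a factor $1+o(1)$, with finitely many messages in expectation. For $\gamma>0$, the time of its last message has an exponential tail with exponent at least $\gamma$. Theorem~\ref{thm:converse} shows that no protocol with such a tail has a better error exponent or a better learning rate, even with randomization and messages of unlimited size. To our knowledge, neither this trade-off nor the attainability of the benchmark with finitely many messages was known.

Several ingredients come from earlier work. Epochs in which one agent can wake the network are used in \cite{SM}. Staying silent while local constraints certify a global statement is the principle of geometric monitoring \cite{SSK}, and censoring sensors \cite{RWB} also treat silence as data. Tests based on divergence balls are due to Hoeffding \cite{Hoeffding}, and Han and Kobayashi \cite{HK} use such tests for multiterminal problems with a fixed sample size. The main new step is the converse, which shows that an arbitrary interactive protocol must, with positive probability, stay silent forever on atypical data from such balls.

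Section~\ref{sec:pre} sets up the model and the performance criteria. Section~\ref{sec:main} defines the optimal rates, describes the rule and states the theorems. Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:pre}

\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. Random variables are in boldface, and logarithms are natural. The relation $x_t\le e^{-\alpha t+o(t)}$ means $\limsup_t t^{-1}\log x_t\le-\alpha$, and $x_t\ge e^{-\alpha t-o(t)}$ means $\liminf_t t^{-1}\log x_t\ge-\alpha$. Ties between states are broken by a fixed order.

\subsection{The Model}

The agents are the nodes of a directed graph $\mathcal{G}$ on $[n]$. A state $\boldsymbol{\theta}$ is drawn from a set $\Theta$ of $m\ge2$ elements, according to a prior $\nu$ with $\nu_{\min}=\min_\theta\nu(\theta)>0$. Given $\boldsymbol{\theta}=\theta$, agent $i$ observes in each round $t=1,2,\dots$ a signal $\mathbf{s}_{i,t}$ with law $\ell_i(\cdot|\theta)$ on a finite set $\mathcal{S}_i$. Given the state, signals are independent across agents and rounds. We write $\PP_\theta$ and $\EE_\theta$ for probability and expectation in state $\theta$, and put $S=\sum_i|\mathcal{S}_i|$. For a distribution $q$ on $\mathcal{S}_i$, let
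\[
d_i(q,\theta)=D_{KL}\big(q\,\|\,\ell_i(\cdot|\theta)\big),\qquad
K_i(\theta,\hth)=d_i\big(\ell_i(\cdot|\theta),\hth\big).
\]
We use the assumptions of \cite{SRJ15} throughout, with identifiability required whichever state is drawn.
\begin{description}
\item[{\bf A1.}] There is $B$ such that $|\log\ell_i(s|\theta)|\le B$ for all $i,s,\theta$.
\item[{\bf A2.}] $\sum_iK_i(\theta,\hth)>0$ whenever $\theta\ne\hth$.
\item[{\bf A3.}] $\mathcal{G}$ is strongly connected.
\end{description}
Unlike in \cite{SRJ15}, links need not be bidirectional. By {\bf A1}, each $d_i(\cdot,\theta)$ is finite, continuous and convex. The individual and joint Chernoff informations are
\begin{align*}
C_i(\theta,\hth)&=\min_q\max\big\{d_i(q,\theta),\,d_i(q,\hth)\big\},\\
C(\theta,\hth)&=\min_{q_1,\dots,q_n}\max\Big\{\sum_id_i(q_i,\theta),\,\sum_id_i(q_i,\hth)\Big\}.
\end{align*}
Product distributions suffice in the second line, because the minimizer over joint distributions is a normalized geometric mean of two product laws \cite[Sec.~11.9]{CT}. We put $C=\min_{\theta\ne\hth}C(\theta,\hth)$, which is positive by {\bf A2}.

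\subsection{Protocols and Beliefs}

In round $t$, agent $k$ observes $\mathbf{s}_{k,t}$ and receives the messages sent to her in round $t-1$. She forms a belief $\bmu_{k,t}$, a distribution on $\Theta$, and may send one message of arbitrary content to each out-neighbor. A \emph{protocol} specifies these choices as functions of everything she has seen, and possibly of a random seed independent of the state and the signals. Agent $k$ \emph{learns} if $\bmu_{k,t}(\theta)\to1$, $\PP_\theta$-almost surely, for every $\theta$.

Her \emph{decision} $\mathbf{a}_{k,t}$ is the state with the largest belief. Her error probability is $p_{k,t}=\PP(\mathbf{a}_{k,t}\ne\boldsymbol{\theta})$, and her \emph{error exponent} is $\liminf_t-t^{-1}\log p_{k,t}$. Let $\delta_{ik}<n$ be the distance from $i$ to $k$. Only the signals $\mathbf{s}_{i,u}$ with $u\le t-\delta_{ik}$ can influence agent $k$ in round $t$. Let $p^\circ_{k,t}$ be the error probability of the maximum a posteriori (MAP) decision based on all of them. This is the benchmark of \cite{CSMS}, in our timing convention. Every protocol satisfies
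\begin{equation}\label{eq:benchmark}
p_{k,t}\ge p^\circ_{k,t}=e^{-Ct+o(t)} .
\end{equation}
Indeed, $p^\circ_{k,t}$ lies between the centralized MAP errors after $t$ and after $t-n$ rounds. The centralized error is within constant factors of the largest pairwise Bayes error, and the Bayes error for the pair $\theta,\hth$ has exponent $C(\theta,\hth)$ by Chernoff's theorem \cite[Thm.~11.9.1]{CT}.

Let $\bT\in\{0,1,\dots,\infty\}$ be the supremum of the rounds in which a message is sent. At most $n^2\bT$ messages are sent in total.

\begin{definition}[Quiet Protocols]
For $\gamma\ge0$, a protocol is \emph{$\gamma$-quiet} if $\PP_\theta(\bT>t)\le e^{-\gamma t+o(t)}$ for every $\theta$.
\end{definition}

Every protocol is $0$-quiet. The rule of \cite{SRJ15} has $\bT=\infty$ almost surely when $n\ge2$. To see this, note that a Bayesian update moves a belief $\mu$ by at most $(1+e^B)(1-\mu(\theta))$ in total variation. As the agents learn, this falls below any fixed threshold, which is the condition for communicating in \cite{SRJ15}.

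\begin{definition}[Reliable Beliefs]
A protocol is \emph{reliable} if $\PP_\theta\big(\bmu_{k,t}(\theta)\le e^{-\alpha t}\big)\le e^{-\alpha t+o(t)}$ for all $k$, $\theta$ and $\alpha>0$.
\end{definition}

A Bayesian posterior $\bmu$, based on any information, satisfies $\PP_\theta(\bmu(\theta)\le x)\le x/\nu(\theta)$. Reliability asks for this property on the exponential scale only. It prevents an agent from obtaining arbitrarily large rates by raising her belief to a power.

\section{Main Results}\label{sec:main}

We first define the quantities that turn out to be the optimal rates. We then describe a rule that attains them, and finally state the two theorems.

\subsection{Characterizing the Information in Silence}

Fix $\gamma\ge0$. For a nonempty $\cA\subseteq\Theta$ and $\hth\in\Theta$, define
\begin{equation}\label{eq:H}
H_i(\cA,\hth)=\min\big\{d_i(q,\hth):\ d_i(q,\theta)\le\gamma\text{ for some }\theta\in\cA\big\},
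\qquad H(\cA,\hth)=\sum_iH_i(\cA,\hth).
\end{equation}
We suppress the dependence on $\gamma$ and write $H_i(\theta,\hth)$ when $\cA=\{\theta\}$. This is Hoeffding's exponent \cite{Hoeffding}. It measures the evidence against $\hth$, per round, carried by the silence of an agent who speaks only when her data are at divergence more than $\gamma$ from $\theta$. Note that $H_i(\cA,\hth)=\min_{\theta\in\cA}H_i(\theta,\hth)$, which vanishes for $\hth\in\cA$. Also $H_i(\theta,\hth)\le K_i(\theta,\hth)$, with equality at $\gamma=0$. Define a function $h$ and two critical values $\gamma_0,\gamma^*$ by
\[
h(\gamma)=\min_{\theta\ne\hth}H(\theta,\hth),\qquad h(\gamma_0)=C,\qquad h(\gamma^*)=\gamma^* .
\]

\begin{definition}[Clusters]
A nonempty set $\cA\subseteq\Theta$ is \emph{closed} if $H(\cA,\hth)\ge\gamma$ for all $\hth\notin\cA$. The \emph{cluster} $\cC(v)$ of a state $v$ is the smallest closed set containing $v$.
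\end{definition}

Clusters exist because $\Theta$ is closed and, as $H$ is nonincreasing in $\cA$, a nonempty intersection of closed sets is closed. The optimal rates will be expressed through
\begin{align}
W_k&=\begin{cases}
h(\gamma),&\gamma\le\gamma^*,\\
\min\{C_k(\theta,\hth):\ \theta\ne\hth\text{ lie in a common cluster}\},&\gamma>\gamma^*,
\end{cases}\label{eq:W}\\
R_k(\theta,\hth)&=K_k(\theta,\hth)+\min_{v:\,\theta\in\cC(v)}\ \sum_{i\ne k}H_i(\cC(v),\hth).\label{eq:R}
\end{align}

\begin{lemma}[Critical Values and Clusters]\label{lem:basic}
The values $\gamma_0$ and $\gamma^*$ exist, are unique, and satisfy $0<\gamma_0\le\gamma^*\le C$. Moreover, $h(\gamma)>C$ for $\gamma<\gamma_0$, and the following hold with $g=\max\{\gamma,\gamma^*\}$.
\begin{enumerate}
\item[(a)] If $\gamma\le\gamma^*$, all clusters are singletons. If $\gamma>\gamma^*$, some cluster is not a singleton, and $W_k\le\gamma$ for all $k$.
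\item[(b)] If $\hth\notin\cC(v)$, then $C(v,\hth)\ge g$ and $H(\cC(v),\hth)\ge\max\{g,W_k\}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{example}[Silence in a Binary World]\label{ex:binary}\normalfont
Let $\Theta=\{1,2\}$. Each of $n-1$ informed agents sees a binary signal that differs from the state with probability $\varepsilon\in(0,1/2)$. The last agent is blind, in that the law of her signals does not depend on the state. Let $D(x\|y)$ be the divergence between Bernoulli laws, and write $\gamma=D(x\|\varepsilon)$ with $\varepsilon\le x\le1-\varepsilon$. An informed agent has $H_i(1,2)=H_i(2,1)=D(x\|1-\varepsilon)$. Hence
\[
h(\gamma)=(n-1)D(x\|1-\varepsilon),\qquad C=(n-1)D(\tfrac12\|\varepsilon).
\]
Thus $\gamma_0=D(\frac12\|\varepsilon)$ is the Chernoff information of one informed agent, and $\gamma^*$ corresponds to the root of $D(x\|\varepsilon)=(n-1)D(x\|1-\varepsilon)$. For $\gamma>\gamma^*$ the only cluster is $\Theta$, and the blind agent has $W_n=0$. \hfill$\blacksquare$
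\end{example}

\subsection{The Switching Rule}

Each agent knows $n$, $\nu$, $\gamma$, her own label and her own likelihoods. Let $\mathbf{q}_{i,t}$ be the empirical distribution of the first $t$ signals of agent $i$. Her \emph{score} against $\hth$ and the total score are
\[
\bphi_{i,t}(\hth)=t\,d_i(\mathbf{q}_{i,t},\hth)\ge0,\qquad \bPhi_t(\hth)=\sum_i\bphi_{i,t}(\hth).
\]
Her score equals $-\sum_{u\le t}\log\ell_i(\mathbf{s}_{i,u}|\hth)$ up to a term that does not depend on $\hth$.

The rule acts at \emph{checkpoints} $t_r=2nr$, $r\ge1$, each of which is either \emph{loud} or \emph{silent}. After checkpoint $r$, the agents share a cluster $\bA_r$ of candidate states. At checkpoint $r\ge2$, the silence of agent $i$ will certify that her scores are at least
\begin{equation}\label{eq:promise}
\mathbf{b}_{i,r}(\hth)=\big[\,t_rH_i(\bA_{r-1},\hth)-t_r^{3/4}\,\big]^+,\qquad \hth\in\Theta .
\end{equation}

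\medskip\noindent{\bf Switching Rule:} {\it Checkpoint $1$ is loud. For $r\ge2$, agent $i$ raises an alarm in round $t_r$ if $\bphi_{i,t_r}(\hth)<\mathbf{b}_{i,r}(\hth)$ for some $\hth$. Each agent sends the alarm of checkpoint $r$ to her out-neighbors once, on raising or first hearing it. The checkpoint is loud if an alarm is raised, and silent otherwise.
\begin{itemize}
\item If it is silent, then $\bA_r=\bA_{r-1}$.
\item If it is loud, then in each round $t$ with $t_r+n\le t<t_{r+2}$, every agent sends her out-neighbors all the vectors $\bphi_{i,u}$ with $u\ge t_r$ that she holds, labeled by $(i,u)$. The agents set $\bA_r=\cC(\mathbf{v}_r)$, where $\mathbf{v}_r$ minimizes $\bPhi_{t_r}$. For $r=1$, they relay the numbers $|\mathcal{S}_i|$ and $H_i(\theta,\hth)$ in the same way.
\end{itemize}}
\medskip

The rule can be carried out on $\mathcal{G}$. An alarm reaches everyone before round $t_r+n$. After a loud checkpoint, $\bphi_{i,u}$ leaves agent $i$ in round $\max\{u,t_r+n\}$ and needs $\delta_{ik}$ rounds to reach agent $k$. Hence everyone knows $\bA_r$ by round $t_{r+1}$. Also, for $t_{r+1}\le t<t_{r+2}$, the latest score of agent $i$ that agent $k$ holds is $\bphi_{i,t-\delta_{ik}}$.

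Beliefs are uniform before round $t_2$. For $t_{r+1}\le t<t_{r+2}$, agent $k$ computes
\begin{equation}\label{eq:psi}
\bpsi_{k,t}(\hth)=\begin{cases}
\sum_i\bphi_{i,t-\delta_{ik}}(\hth)-\log\nu(\hth),&\text{if checkpoint $r$ is loud},\\[2pt]
\bphi_{k,t_r}(\hth)+\sum_{i\ne k}\mathbf{b}_{i,r}(\hth),&\text{if checkpoint $r$ is silent},
\end{cases}
\end{equation}
and adopts the belief
\begin{equation}\label{eq:belief}
\bmu_{k,t}(\hth)\ \propto\ \frac{1}{z_t+e^{\bpsi_{k,t}(\hth)}},\qquad z_t=\frac{(t+1)^{S+2}}{\nu_{\min}} .
\end{equation}
Her decision is the minimizer of $\bpsi_{k,t}$. The term $z_t$ serves only to make the beliefs reliable uniformly in time.

\subsection{Optimal Learning of the True State}

\begin{theorem}[Learning with Finitely Many Messages]\label{thm:rule}
Assume {\bf A1}--{\bf A3} and let $\gamma\ge0$. The switching rule with the beliefs \eqref{eq:belief} has the following properties, for every state $\theta$.
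\begin{enumerate}
\item[(i)] It is $\gamma$-quiet. Even for $\gamma=0$, we have $\PP_\theta(\bT>t)=O(e^{-c\sqrt t})$ for some $c>0$, so the total number of messages has finite moments of all orders.
\item[(ii)] It is reliable. In fact, $\PP_\theta\big(\bmu_{k,t}(\theta)\le x\text{ for some }k,t\big)\le2mx$ for all $x>0$.
\item[(iii)] For every $k$ and $\hth\ne\theta$, $\PP_\theta$-almost surely,
\[
\lim_{t\to\infty}-\frac1t\log\bmu_{k,t}(\hth)\ \ge\ R_k(\theta,\hth)\ \ge\ W_k .
\]
In particular, agent $k$ learns if $W_k>0$.
\item[(iv)] For every $k$, we have $p_{k,t}\le p^\circ_{k,t}+e^{-W_kt+o(t)}$. Hence her error exponent is at least $\min\{C,W_k\}$, and $p_{k,t}/p^\circ_{k,t}\to1$ whenever $\gamma<\gamma_0$.
\end{enumerate}
\end{theorem}

At $\gamma=0$ we have $R_k(\theta,\hth)=\sum_iK_i(\theta,\hth)$. This is the rate of the centralized posterior, and $n$ times the rate in \cite[Thm.~1]{SRJ15}.

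The converse rests on two lemmas about a single sequence of observations from a finite set. Let $\pi$ be a distribution of full support on that set, and let $\Pi$ be the law of an i.i.d.\ sequence with marginal $\pi$. For another distribution $q$, call a law \emph{$q$-tailed} if its coordinates are independent and all but finitely many have distribution $q$. The first lemma is a standard change of measure.

\begin{lemma}[Change of Measure]\label{lem:change}
Let $Q$ be $q$-tailed, let $d=D_{KL}(q\|\pi)$, and let each event $F_t$ depend only on the first $t$ coordinates.
\begin{enumerate}
\item[(a)] If $\Pi(F_t)\le e^{-\alpha t+o(t)}$ with $\alpha>d$, then $Q$-almost surely only finitely many $F_t$ occur.
\item[(b)] If $\liminf_tQ(F_t)>0$, then $\Pi(F_t)\ge e^{-dt-o(t)}$.
\end{enumerate}
\end{lemma}

The second says that an agent who rarely breaks a long silence can also remain silent forever on atypical data.

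\begin{lemma}[Persistence of Silence]\label{lem:silence}
Let $\bsig$ be a stopping time with $\Pi(\bsig=\infty)>0$ and $\Pi(\bsig=t)\le e^{-\gamma t+o(t)}$. If $D_{KL}(q\|\pi)<\gamma$, then $Q(\bsig=\infty)>0$ for some $q$-tailed law $Q$.
\end{lemma}

\begin{theorem}[Optimality]\label{thm:converse}
Assume {\bf A1}--{\bf A3}. Let $\gamma\ge0$, and consider any $\gamma$-quiet protocol and any agent $k$.
\begin{enumerate}
\item[(i)] Her error exponent is at most $\min\{C,W_k\}$.
\item[(ii)] If the protocol is reliable and $\hth\ne\theta$, then with positive $\PP_\theta$-probability,
\[
\limsup_{t\to\infty}-\frac1t\log\bmu_{k,t}(\hth)\le R_k(\theta,\hth).
\]
\item[(iii)] If $W_k=0$, she does not learn.
\end{enumerate}
\end{theorem}

Thus $\min\{C,W_k\}$ is exactly the best error exponent of a $\gamma$-quiet protocol, and $R_k$ is exactly the best rate that a reliable one can guarantee almost surely. Neither depends on the graph. There are three regimes.
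\begin{itemize}
\item For $\gamma<\gamma_0$, decisions are asymptotically as accurate as with unlimited communication.
\item For $\gamma_0\le\gamma\le\gamma^*$, the best error exponent is $h(\gamma)$, which falls from $C$ to $\gamma^*$.
\item For $\gamma>\gamma^*$, each agent is limited by her own ability to separate the states within a cluster.
\end{itemize}
Suppose that every pair of states is indistinguishable to some agent, as in the experiment of \cite{SRJ15}. Then a $\gamma$-quiet protocol under which all agents learn exists if and only if $\gamma\le\gamma^*$.

The probability that agent $k$ errs in some round $u\ge t$ lies between $p_{k,t}$ and $\sum_{u\ge t}p_{k,u}$. So $\min\{C,W_k\}$ is also the best tail exponent for her time to learn, the quantity asked about in \cite{SM}.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas of Example~\ref{ex:binary} for four informed agents, one blind agent and $\varepsilon=1/4$. For comparison, the learning rate is $0.439$ in \cite{SRJ15}, and the rate proved in \cite{MRS,MRBS} is $0.549$, in each case with infinitely many messages. Our rule reaches $2.197$ with finitely many. At $\gamma=\gamma_0$ it still exceeds both earlier rates and keeps the centralized error exponent. At $\gamma^*$ the optimum is discontinuous: the blind agent has error exponent $0.254$ there, and she cannot learn for any larger $\gamma$.

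\begin{table}[h]
\centering
\caption{Optimal exponents in Example~\ref{ex:binary} with $n=5$ and $\varepsilon=1/4$}\label{tab}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{error exponent}&\multicolumn{2}{c}{learning rate $R_k$}\\
$\gamma$&informed&blind&informed&blind\\\hline
$0$&0.575&0.575&2.197&2.197\\
$D(0.4\|0.25)\approx0.054$&0.575&0.575&1.371&1.095\\
$\gamma_0\approx0.144$&0.575&0.575&0.981&0.575\\
$D(0.55\|0.25)\approx0.204$&0.376&0.376&0.831&0.376\\
$\gamma^*\approx0.254$&0.254&0.254&0.740&0.254\\
$\gamma>\gamma^*$&0.144&0&0.549&0
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conc}

We have determined how well a network can learn when its communication must die out at a prescribed exponential rate. The optimal rule has an agent speak only when her evidence against a rejected state falls short of what the others expect from her. It uses labels, a common clock and lossless links, since a missing message is read as evidence. Its messages are real-valued, as in \cite{SRJ15}. If the likelihoods are common knowledge, signal counts can be sent instead, and the expected number of bits is then finite too. Our proofs use the independence of signals across agents. The trade-off for correlated signals or unreliable links remains open.

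\section*{Appendix: Proofs}

\noindent\textbf{\emph{Proof of Lemma~\ref{lem:basic}.}}
As a function of $\gamma$, each $H_i(\theta,\hth)$ is the value of a convex program over a compact set. It is finite, convex and nonincreasing, it is right-continuous at $0$ by compactness, and it vanishes for large $\gamma$. Hence each $H(\theta,\hth)$ is continuous and strictly decreasing until it reaches $0$. The same then holds for $h$.

Let $(\theta,\hth)$ attain $h(0)>0$, and put $q_i=(1-\lambda)\ell_i(\cdot|\theta)+\lambda\ell_i(\cdot|\hth)$. By convexity $\sum_id_i(q_i,\hth)\le(1-\lambda)h(0)$, while $\sum_id_i(q_i,\theta)\to0$ as $\lambda\to0$. Thus $0<C<h(0)$. It follows that $\gamma_0$ and $\gamma^*$ exist, are unique and positive, and that $h(\gamma)>C$ for $\gamma<\gamma_0$.

For any pair of states, the minimizer defining $C(\theta,\hth)$ has $d_i(q_i,\theta)\le C(\theta,\hth)$ for each $i$. Using it in \eqref{eq:H} gives
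\begin{equation}\label{eq:CH}
C(\theta,\hth)\le\gamma\quad\Longrightarrow\quad H(\theta,\hth)\le C(\theta,\hth).
\end{equation}
In particular $h(C)\le C$, so $\gamma^*\le C$. Then $h(\gamma^*)\le C$, so $\gamma_0\le\gamma^*$.

(a) If $\gamma\le\gamma^*$, then $h(\gamma)\ge\gamma^*\ge\gamma$, so singletons are closed. If $\gamma>\gamma^*$, some $\theta\ne\hth$ have $H(\theta,\hth)<\gamma$. Then $H(\cC(\theta),\hth)<\gamma$, so $\hth\in\cC(\theta)$. The minimizer defining $H_k(\theta,\hth)$ shows that $C_k(\theta,\hth)\le\gamma$, whence $W_k\le\gamma$.

(b) If $\gamma\le\gamma^*$, then $H(\cC(v),\hth)\ge h(\gamma)=W_k\ge g$. If $\gamma>\gamma^*$, closedness and (a) give $H(\cC(v),\hth)\ge\gamma=g\ge W_k$. Next, $C(v,\hth)\ge C\ge\gamma^*$. Finally, $C(v,\hth)<\gamma$ would give $H(\cC(v),\hth)<\gamma$ by \eqref{eq:CH}, contradicting closedness. \hfill$\blacksquare$

\medskip\noindent\textbf{\emph{Proof of Theorem~\ref{thm:rule}.}}
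The empirical distribution $\mathbf{q}_{i,t}$ takes at most $(t+1)^{|\mathcal{S}_i|}$ values, and $\PP_\theta(\mathbf{q}_{i,t}=q)\le e^{-td_i(q,\theta)}$ \cite[Thms.~11.1.1 and 11.1.4]{CT}. Hence $\EE_\theta e^{\bphi_{i,t}(\theta)}\le(t+1)^{|\mathcal{S}_i|}$. By independence and Markov's inequality, for fixed $u_1,\dots,u_n\le t$ and any $y$,
\begin{equation}\label{eq:types}
\EE_\theta\exp\Big(\sum_i\bphi_{i,u_i}(\theta)\Big)\le(t+1)^S,\qquad
\PP_\theta\big(\bPhi_t(\theta)\ge y\big)\le(t+1)^Se^{-y}.
\end{equation}
If checkpoint $r$ is silent, then $\bphi_{i,t_r}\ge\mathbf{b}_{i,r}$ for all $i$. In that case, for all $k$, all $\eta\in\Theta$ and $t_{r+1}\le t<t_{r+2}$,
\begin{equation}\label{eq:sandwich}
\bPhi_{t_r}(\eta)\ \ge\ \bpsi_{k,t}(\eta)\ \ge\ t_rH(\bA_r,\eta)-nt_r^{3/4}.
\end{equation}

(i) Suppose that $\theta\notin\bA_r$. If checkpoint $r$ is loud, then $\mathbf{v}_r$ minimizes $\bPhi_{t_r}$, and Lemma~\ref{lem:basic}(b) gives
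\[
\bPhi_{t_r}(\theta)=\max\{\bPhi_{t_r}(\theta),\bPhi_{t_r}(\mathbf{v}_r)\}\ge t_rC(\mathbf{v}_r,\theta)\ge gt_r .
\]
If it is silent, \eqref{eq:sandwich} and Lemma~\ref{lem:basic}(b) give $\bPhi_{t_r}(\theta)\ge gt_r-nt_r^{3/4}$. By \eqref{eq:types},
\begin{equation}\label{eq:outside}
\PP_\theta(\theta\notin\bA_r)\le(t_r+1)^S\exp\big(-gt_r+nt_r^{3/4}\big).
\end{equation}

Now suppose that $\theta\in\bA_{r-1}$ and checkpoint $r\ge2$ is loud. Scores are nonnegative, so the violated bound in \eqref{eq:promise} is positive. Since $H_i(\bA_{r-1},\hth)\le H_i(\theta,\hth)$, the event
\[
V_r=\big\{d_i(\mathbf{q}_{i,t_r},\hth)<H_i(\theta,\hth)-t_r^{-1/4}\text{ for some }i,\hth\big\}
\]
occurs. We bound its probability in two ways. First, by \eqref{eq:H}, the inequality in $V_r$ forces $d_i(\mathbf{q}_{i,t_r},\theta)>\gamma$, and so $\bPhi_{t_r}(\theta)>\gamma t_r$. Second, $d_i(\mathbf{q}_{i,t_r},\hth)-d_i(\mathbf{q}_{i,t_r},\theta)$ is an average of $t_r$ independent log-likelihood ratios in $[-B,B]$, with mean $K_i(\theta,\hth)\ge H_i(\theta,\hth)$. The inequality in $V_r$ puts this average at least $t_r^{-1/4}$ below its mean. By \eqref{eq:types} and Hoeffding's inequality,
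\begin{equation}\label{eq:V}
\PP_\theta(V_r)\le\min\Big\{(t_r+1)^Se^{-\gamma t_r},\ nm\,e^{-\sqrt{t_r}/(2B^2)}\Big\}.
\end{equation}
A message after round $t$ requires a loud checkpoint with $t_r>t-4n$. Thus, for $t\ge6n$,
\[
\PP_\theta(\bT>t)\le\sum_{r:\,t_r>t-4n}\big[\PP_\theta(\theta\notin\bA_{r-1})+\PP_\theta(V_r)\big].
\]
Since $g\ge\gamma$ and $g>0$, both claims follow from \eqref{eq:outside} and \eqref{eq:V}.

(ii) By \eqref{eq:belief}, for $t\ge t_2=4n$,
\[
\frac1{\bmu_{k,t}(\theta)}=\sum_{\eta\in\Theta}\frac{z_t+e^{\bpsi_{k,t}(\theta)}}{z_t+e^{\bpsi_{k,t}(\eta)}}\le m\Big(1+\frac{e^{\bpsi_{k,t}(\theta)}}{z_t}\Big).
\]
Let $t_{r+1}\le t<t_{r+2}$. By \eqref{eq:psi} and \eqref{eq:sandwich}, whether checkpoint $r$ is loud or silent,
\[
e^{\bpsi_{k,t}(\theta)}\le\nu_{\min}^{-1}\exp\Big(\sum_i\bphi_{i,t-\delta_{ik}}(\theta)\Big)+e^{\bPhi_{t_r}(\theta)} .
\]
So $\EE_\theta e^{\bpsi_{k,t}(\theta)}/z_t\le2(t+1)^{-2}$ by \eqref{eq:types}. The earlier beliefs are uniform, and therefore
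\[
\EE_\theta\sup_{k,t}\frac1{\bmu_{k,t}(\theta)}\le m\Big(1+n\sum_{t\ge4n}\frac2{(t+1)^2}\Big)\le2m .
\]
Markov's inequality gives the claim.

(iii) By (i), almost surely all late checkpoints are silent, so $\bA_r$ is eventually equal to some cluster $\cC(v)$. By \eqref{eq:outside} and the Borel--Cantelli lemma, $\theta\in\cC(v)$. The strong law of large numbers gives, for every $\eta\in\Theta$,
\[
\frac1t\bpsi_{k,t}(\eta)\ \longrightarrow\ \rho(\eta):=K_k(\theta,\eta)+\sum_{i\ne k}H_i(\cC(v),\eta).
\]
Here $\rho\ge0$, $\rho(\theta)=0$ and $z_t=e^{o(t)}$. The weights in \eqref{eq:belief} are therefore $e^{-\rho(\eta)t+o(t)}$, and their sum is $e^{o(t)}$. Hence $-t^{-1}\log\bmu_{k,t}(\hth)\to\rho(\hth)\ge R_k(\theta,\hth)$.

To see that $R_k(\theta,\hth)\ge W_k$, take any $v$ with $\theta\in\cC(v)$ and define $\rho$ as above. If $\hth\notin\cC(v)$, then $K_k(\theta,\hth)\ge H_k(\cC(v),\hth)$, so $\rho(\hth)\ge H(\cC(v),\hth)\ge W_k$. If $\hth\in\cC(v)$, then $\gamma>\gamma^*$ and $\rho(\hth)=K_k(\theta,\hth)\ge C_k(\theta,\hth)\ge W_k$.

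(iv) Let $t_{r+1}\le t<t_{r+2}$. If checkpoint $r$ is loud, $\mathbf{a}_{k,t}$ is the MAP decision that defines $p^\circ_{k,t}$. So the event that the checkpoint is loud and the decision is wrong has probability at most $p^\circ_{k,t}$.

Suppose that the state is $\theta$, the checkpoint is silent, and $\mathbf{a}_{k,t}=\hth\ne\theta$. By \eqref{eq:sandwich},
\[
\bPhi_{t_r}(\theta)\ge\bpsi_{k,t}(\theta)=\max\{\bpsi_{k,t}(\theta),\bpsi_{k,t}(\hth)\}.
\]
If $\theta$ or $\hth$ lies outside $\bA_r$, this maximum is at least $W_kt_r-nt_r^{3/4}$, by \eqref{eq:sandwich} and Lemma~\ref{lem:basic}(b). If both lie in $\bA_r$, then $\gamma>\gamma^*$ and every $\mathbf{b}_{i,r}$ vanishes at both states. The maximum then equals $\max\{\bphi_{k,t_r}(\theta),\bphi_{k,t_r}(\hth)\}$, which is at least $t_rC_k(\theta,\hth)\ge W_kt_r$. Since $t_r>t-4n$, \eqref{eq:types} bounds the probability of a silent checkpoint and a wrong decision by $e^{-W_kt+o(t)}$. The remaining claims follow from \eqref{eq:benchmark}, because $W_k=h(\gamma)>C$ for $\gamma<\gamma_0$. \hfill$\blacksquare$

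\medskip\noindent\textbf{\emph{Proof of Lemma~\ref{lem:change}.}}
Let $\boldsymbol{\Lambda}_t$ be the log-likelihood ratio of $Q$ to $\Pi$ on the first $t$ coordinates. By the strong law, $\boldsymbol{\Lambda}_t/t\to d$, $Q$-almost surely. For every $\beta$,
\begin{equation}\label{eq:com}
Q\big(F_t\cap\{\boldsymbol{\Lambda}_t\le\beta t\}\big)\le e^{\beta t}\,\Pi(F_t).
\end{equation}
For (a), take $d<\beta<\alpha$. The right side is summable and $\boldsymbol{\Lambda}_t\le\beta t$ eventually, so the Borel--Cantelli lemma applies. For (b), the left side has a positive lower limit for every $\beta>d$, and we let $\beta\downarrow d$. \hfill$\blacksquare$

\medskip\noindent\textbf{\emph{Proof of Lemma~\ref{lem:silence}.}}
Choose $\beta$ with $D_{KL}(q\|\pi)<\beta<\gamma$. Let $Q_u$ have independent coordinates, with law $\pi$ up to time $u$ and law $q$ afterwards. Then $Q_u(\bsig>u)=\Pi(\bsig>u)\ge\Pi(\bsig=\infty)$.

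Let $\boldsymbol{\Lambda}_t$ be the log-likelihood ratio of $Q_u$ to $\Pi$ on the first $t$ coordinates. Under $Q_u$, the process $\boldsymbol{\Lambda}_{u+j}-\beta j$, $j\ge0$, is a random walk with negative drift started at $0$. Its supremum $\mathbf{M}$ is almost surely finite, with a law that does not depend on $u$. If $\mathbf{M}\le\beta u$, then $\boldsymbol{\Lambda}_t\le\beta t$ for all $t>u$. By \eqref{eq:com},
\[
Q_u(u<\bsig<\infty)\le Q_u(\mathbf{M}>\beta u)+\sum_{t>u}e^{\beta t}\,\Pi(\bsig=t).
\]
Both terms tend to $0$ as $u\to\infty$. Hence $Q_u(\bsig=\infty)\ge\Pi(\bsig=\infty)/2$ for large $u$. \hfill$\blacksquare$

\medskip\noindent\textbf{\emph{Proof of Theorem~\ref{thm:converse}.}}

\emph{Step 1: Reductions.} For any sequence of events $F_t$, Markov's inequality and the Borel--Cantelli lemma show that almost surely $\PP_\theta(F_t\mid\text{seed})\le t^2\,\PP_\theta(F_t)$ for all large $t$. So quietness, reliability (for which rational $\alpha$ suffice) and any lower bound on the error exponent are inherited by almost every value of the seed. Almost sure statements are inherited by Fubini's theorem. A randomized counterexample to (i), (ii) or (iii) would thus yield a deterministic one, and we may assume that the protocol is deterministic.

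The error exponent is at most $C$ by \eqref{eq:benchmark}. If $\gamma=0$, then $W_k>C$, so (i) holds and (iii) is vacuous. For (ii) at $\gamma=0$, apply Lemma~\ref{lem:change}(a) to the joint signals, with $\Pi=\PP_{\hth}$, $Q=\PP_\theta$ and $F_t=\{\bmu_{k,t}(\hth)\le e^{-\alpha t}\}$, for each rational $\alpha>\sum_iK_i(\theta,\hth)$. From now on let $\gamma>0$.

\emph{Step 2: Solo runs.} Fix any state $v$. Since $\PP_v(\bT<\infty)=1$, there are a round $\bar t$ and an event $X$, prescribing all signals of rounds $1,\dots,\bar t$, such that $\PP_v(X\cap\{\bT\le\bar t\})>0$. By {\bf A1}, $X$ has positive probability in every state.

Define the \emph{solo run} of agent $i$ as follows. She is given the signals that $X$ prescribes for her, and the messages sent to her in rounds up to $\bar t$ under $X$. After that she is given her actual signals and no further messages. Let $\tilde{\bmu}_{i,t}$ and $\tilde{\mathbf{a}}_{i,t}$ be her belief and decision in this run. Let $\bsig_i$ be the first round after $\bar t$ in which she sends a message in it, with $\bsig_i=\infty$ if there is none.

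The solo run of agent $i$ depends only on her signals after round $\bar t$, and $\bsig_i$ is a stopping time of her signal sequence. In every state, the solo runs are therefore independent of each other and of $X$. By induction on $t$, on $X$ the actual run agrees with the solo runs in all rounds $\bar t<t\le\min_i\bsig_i$. Consequently $v$ belongs to
\[
\cB=\{\theta\in\Theta:\ \PP_\theta(\bsig_i=\infty)>0\text{ for all }i\}.
\]
For $t>\bar t$, let $G_t$ be an event about the belief, decision or messages of an agent $j$ in round $t$. Let $\tilde G_t$ be the event that $\bsig_j\ge t$ and the same thing happens in her solo run. For every state $\eta$, independence gives
\begin{equation}\label{eq:product}
\PP_\eta(G_t)\ \ge\ \PP_\eta(\tilde G_t)\cdot\PP_\eta(X)\prod_{i\ne j}\PP_\eta(\bsig_i\ge t).
\end{equation}

\emph{Step 3: The set $\cB$ is closed.} Let $\theta\in\cB$. For $\eta=\theta$, the factor multiplying $\PP_\eta(\tilde G_t)$ in \eqref{eq:product} is bounded below by a positive constant. Take $G_t$ to be the event that agent $j$ sends a message in round $t$. Quietness then yields
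\begin{equation}\label{eq:late}
\PP_\theta(\bsig_j=t)\le e^{-\gamma t+o(t)}\qquad\text{for all }\theta\in\cB,\ j\in[n].
\end{equation}
If $d_j(q,\theta)<\gamma$, Lemma~\ref{lem:silence} gives a $q$-tailed law $Q$ for the signals of agent $j$ with $Q(\bsig_j=\infty)>0$. Lemma~\ref{lem:change}(b), with $\pi=\ell_j(\cdot|\eta)$, then gives $\PP_\eta(\bsig_j\ge t)\ge e^{-d_j(q,\eta)t-o(t)}$ for every state $\eta$. Any $q$ with $d_j(q,\theta)\le\gamma$ is a limit of mixtures $(1-\lambda)q+\lambda\ell_j(\cdot|\theta)$, which satisfy the strict inequality by convexity. Optimizing over $q$ and $\theta\in\cB$, we get
\begin{equation}\label{eq:survive}
\PP_\eta(\bsig_j\ge t)\ge e^{-H_j(\cB,\eta)t-o(t)}\qquad\text{for all }\eta\in\Theta,\ j\in[n].
\end{equation}
If $\eta\notin\cB$, then $\min_j\bsig_j$ is finite $\PP_\eta$-almost surely, and on $X$ a message is sent in that round. Hence
\[
\PP_\eta(\bT\ge t)\ge\PP_\eta(X)\prod_j\PP_\eta(\bsig_j\ge t)\ge e^{-H(\cB,\eta)t-o(t)} .
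\]
Quietness forces $H(\cB,\eta)\ge\gamma$. So $\cB$ is closed, and $\cC(v)\subseteq\cB$.

Put $J(\eta)=\sum_{i\ne k}H_i(\cC(v),\eta)$, which vanishes for $\eta\in\cC(v)$. Since $H_i(\cB,\eta)\le H_i(\cC(v),\eta)$, inequalities \eqref{eq:product} and \eqref{eq:survive} give, for events about agent $k$ and every state $\eta$,
\begin{equation}\label{eq:transfer}
\PP_\eta(\tilde G_t)\le\PP_\eta(G_t)\,e^{J(\eta)t+o(t)} .
\end{equation}
In each remaining step we apply Steps 2 and 3 to a suitable $v$.

\emph{Step 4: Proof of (i).} Suppose that $p_{k,t}\le e^{-Et+o(t)}$ for some $E>W_k$. We first find a state $v$, states $\theta\in\cC(v)$ and $\hth\ne\theta$, and a distribution $q$ such that
\begin{equation}\label{eq:choice}
d_k(q,\theta)\le\gamma,\qquad d_k(q,\theta)<E,\qquad d_k(q,\hth)+J(\hth)<E .
\end{equation}
If $\gamma\le\gamma^*$, let $(\theta,\hth)$ attain $h(\gamma)$, let $v=\theta$, and let $q$ attain $H_k(\theta,\hth)$. Then \eqref{eq:choice} holds because $d_k(q,\hth)+J(\hth)=h(\gamma)$ and $\gamma\le h(\gamma)<E$. If $\gamma>\gamma^*$, let $\theta,\hth\in\cC(v)$ attain the minimum in \eqref{eq:W}, and let $q$ attain $C_k(\theta,\hth)=W_k$. Then \eqref{eq:choice} holds because $J(\hth)=0$ and $W_k\le\gamma$.

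Mixing $q$ with a small amount of $\ell_k(\cdot|\theta)$, we may assume that all three inequalities in \eqref{eq:choice} are strict. By \eqref{eq:late} and Lemma~\ref{lem:silence}, some $q$-tailed law $Q$ for the signals of agent $k$ has $Q(\bsig_k=\infty)>0$. For $\eta\in\{\theta,\hth\}$, we have $\PP_\eta(\mathbf{a}_{k,t}\ne\eta)\le p_{k,t}/\nu_{\min}$, so \eqref{eq:transfer} gives
\[
\PP_\eta\big(\bsig_k\ge t,\ \tilde{\mathbf{a}}_{k,t}\ne\eta\big)\le e^{-(E-J(\eta))t+o(t)} .
\]
For both values of $\eta$ we have $E-J(\eta)>d_k(q,\eta)$, by \eqref{eq:choice} and $J(\theta)=0$. Apply Lemma~\ref{lem:change}(a) once with $\pi=\ell_k(\cdot|\theta)$ and once with $\pi=\ell_k(\cdot|\hth)$. It shows that, $Q$-almost surely on $\{\bsig_k=\infty\}$, the decision $\tilde{\mathbf{a}}_{k,t}$ eventually equals both $\theta$ and $\hth$. This is a contradiction.

\emph{Step 5: Proof of (ii).} Let $v$ attain the minimum in \eqref{eq:R}, so that $\theta\in\cC(v)$ and $R_k(\theta,\hth)=K_k(\theta,\hth)+J(\hth)$. Take $\alpha>R_k(\theta,\hth)$ and $G_t=\{\bmu_{k,t}(\hth)\le e^{-\alpha t}\}$. Reliability and \eqref{eq:transfer} give
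\[
\PP_{\hth}(\tilde G_t)\le e^{-(\alpha-J(\hth))t+o(t)},\qquad\text{where }\alpha-J(\hth)>K_k(\theta,\hth).
\]
By Lemma~\ref{lem:change}(a), with $\pi=\ell_k(\cdot|\hth)$ and $q=\ell_k(\cdot|\theta)$, only finitely many $\tilde G_t$ occur $\PP_\theta$-almost surely. The event $Y=X\cap\{\bsig_i=\infty\text{ for all }i\}$ does not depend on $\alpha$, and $\PP_\theta(Y)>0$ because $\theta\in\cB$. On $Y$, the events $G_t$ and $\tilde G_t$ coincide. So $\limsup_t-t^{-1}\log\bmu_{k,t}(\hth)\le\alpha$ almost surely on $Y$. Let $\alpha\downarrow R_k(\theta,\hth)$ along a sequence.

\emph{Step 6: Proof of (iii).} If $W_k=0$, then $\gamma>\gamma^*$, and some cluster $\cC(v)$ contains states $\theta\ne\hth$ with $\ell_k(\cdot|\theta)=\ell_k(\cdot|\hth)$. Suppose that agent $k$ learns, and let $\eta\in\{\theta,\hth\}$. Since $\eta\in\cB$, the event $X\cap\{\bsig_i=\infty\text{ for all }i\ne k\}$ has positive $\PP_\eta$-probability. It is also independent of her solo run. Hence $\tilde{\bmu}_{k,t}(\eta)\to1$, $\PP_\eta$-almost surely on $\{\bsig_k=\infty\}$. But her solo run has the same law in both states, and $\{\bsig_k=\infty\}$ has positive probability. So with positive probability $\tilde{\bmu}_{k,t}(\theta)\to1$ and $\tilde{\bmu}_{k,t}(\hth)\to1$, which is impossible. \hfill$\blacksquare$

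\end{document}
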